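# Nearly Tight Sample Bounds for Forest Estimators of Current Flow Group Closeness and Schur Complements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xia and Zhang maximize the current flow closeness of a group of $k$ nodes by estimating marginal gains and Schur complements from random rooted spanning forests. On an unweighted graph with $n$ nodes, maximum degree $d$ and diameter $\tau$, their sample size contains the factor $d^{2\tau+2}$. We determine how far it can be reduced.

Fix an error $\epsilon\le 1/3$ and consider graphs of polylogarithmic degree and diameter. In the worst case, their estimator needs $\tilde\Theta(n)$ forests to approximate all marginal gains. For $k\le\sqrt n/\log n$, their algorithm ForestCFCM needs $\tilde\Theta(\sqrt k)$ forests per iteration to keep its approximation guarantee.

For the Schur complement onto a root set $R$, we show that their estimator, once symmetrized, gives a spectral approximation from $\tilde O(\epsilon^{-2}\tau d\min\{|R|,\sqrt n\})$ forests on every graph. For diameter at least logarithmic and $\epsilon$ at least of order $1/\tau$, this is worst-case optimal up to logarithms among all estimators that read only the roots assigned to the neighbors of $R$.

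**Index Terms:** current flow closeness, spanning forests, Schur complement, sample complexity, lower bounds.

## I. Introduction

The current flow closeness centrality of a node group $S$ is $n/\mathrm{Tr}(L_{-S}^{-1})$, where $L_{-S}$ is the Laplacian with the rows and columns of $S$ deleted. Li *et al.* [2] introduced the problem of maximizing it over groups of size $k$, called CFCM, and gave a greedy algorithm based on Laplacian solvers.

Xia and Zhang [1] replaced the solver by random spanning forests. Their algorithm ForestCFCM estimates marginal gains from forests rooted at the current group. Their algorithm SchurCFCM adds auxiliary roots and corrects for them with an estimated Schur complement.

Both algorithms are fast in experiments, but the proved sample size is of order $\epsilon^{-2}\tau^2d^{2\tau+2}\log n$. Since $n\le d^\tau+1$, this is at least quadratic in $n$ on every graph. One might hope that a better analysis would make it polylogarithmic when the degree and diameter are small. We know of no earlier lower bound for these estimators.

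**Contributions.** We rule out such an analysis, and we complement each lower bound with an upper bound valid on every graph.

- **Marginal gains.** Estimating all gains takes $O(\epsilon^{-2}nd^2\tau^2\log n)$ forests. There are trees on which $\Omega(nd^2\tau^2)$ are needed, for $d\ge4$, $\log n\lesssim\tau$ and $d^3\tau^5\lesssim n$ (Theorem III.2).
- **The greedy guarantee.** ForestCFCM keeps its guarantee with $O(\epsilon^{-2}d^2\tau^{5/2}\sqrt k\log n)$ forests per iteration (Theorem III.3). For $k\le\sqrt n/\log n$ and $o(\sqrt{k/\log^3n})$ forests, its approximation factor can tend to zero, even with polylogarithmic $d$ and $\tau$ (Theorem III.4).
- **Schur complements.** The symmetrized estimator needs only $\tilde O(\epsilon^{-2}\tau d\min\{|R|,\sqrt n\})$ forests (Theorem IV.3). For $\tau\gtrsim\log n$ and $1/\tau\lesssim\epsilon<1/2$, no estimator using the same observations improves this by more than logarithmic factors (Theorem IV.5).

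The first two lower bounds concern the particular estimator of [1], while the third is information-theoretic. None of them applies to algorithms based on Laplacian solvers.

## II. Preliminaries

### A. Notations

Graphs are simple, unweighted and, unless stated otherwise, connected. The degree of $v$ is $d_v$, and $\mathrm{vol}(A)=\sum_{v\in A}d_v$. The letters $c$ and $C$ denote small and large positive absolute constants, which may change between occurrences. A tilde on $O$ or $\Theta$ hides powers of $\log(n/\epsilon)$.

For a nonempty root set $R\subsetneq V$, let $\Gamma$ be $L_{-R}^{-1}$ padded with zeros, and let $g_u$ be its column at $u$. We use the following standard facts [3], for $u\notin R$ and a random walk started at $v$ and stopped at $R$:

- The effective resistance from $u$ to $R$ is $\Gamma_{uu}$, and $1/d\le\Gamma_{uu}\le\mathrm{dist}(u,R)$.
- The walk visits $u$ with probability $\Gamma_{vu}/\Gamma_{uu}$.
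- In expectation, it leaves $u$ along each incident edge $\Gamma_{vu}$ times.

A *boundary edge* $e$ joins a root to a non-root $u_e$. The vector $L_{-R}\mathbf 1$ counts the boundary edges at each node, so
$$\sum_e\Gamma_{u_ev}=1\qquad(v\notin R).\tag{1}$$

Put $f(S)=\mathrm{Tr}(L_{-S}^{-1})$. This function is decreasing and supermodular [2]. With $R=S$, the marginal gain of $u$ is
$$\Delta(u,S)=f(S)-f(S\cup\{u\})=\|g_u\|^2/\Gamma_{uu}.$$

### B. Spanning Forests and Random Walks

A *forest* is a uniformly random spanning forest with exactly one node of $R$ in each tree. There are $\det L_{-R}$ such spanning forests. We write $\rho_v$ for the root of $v$ and $\gamma_v$ for the path from $v$ to $\rho_v$. As a node set, $\gamma_v$ excludes the root. We abbreviate $\gamma_{u_e}$ to $\gamma_e$.

Deleting the roots splits the forest into *branches*. The branch of $v$ is $B_v$, with $B_v=\varnothing$ for $v\in R$.

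Wilson's algorithm [4] repeatedly runs a walk until it meets the current forest and adds its loop erasure. The output is uniform for every order of starting nodes. We also use a consequence of the Feder–Mihail theorem [5], [3]: if $R\subseteq R'$, the edge set of the forest rooted at $R$ stochastically dominates that of the forest rooted at $R'$.

Our first lemma is an edge-exchange count.

**Lemma II.1.** For every function $\psi$ of a node and a node set,
$$\mathbb E\sum_e\sum_{v\in\gamma_e}\psi(v,B_v)=\mathbb E\sum_{v\notin R}\ \sum_{p\sim v,\ p\notin B_v}\psi(v,B_v\cup B_p).$$

*Proof.* Given a forest, a boundary edge $e$ and $v\in\gamma_e$, let $p$ be the parent of $v$. Delete $vp$ and insert $e$. The descendants of $v$, including $v$, now form a branch that avoids $p$. The old branch of $v$ is the union of the new branches of $v$ and $p$. The inverse operation deletes the edge joining the branch of $v$ to its root and inserts $vp$. This is a bijection between the terms on the two sides. ∎

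An *expander* is a $\delta$-regular graph whose second Laplacian eigenvalue is at least $\kappa\delta$, for a fixed small constant $\kappa\in(0,1)$. Cubic expanders exist for every even order at least four. Replacing each node by $j$ copies and each edge by $K_{j,j}$ gives expanders of degree $3j$. An expander on $N$ nodes has diameter $O(\log N)$.

**Lemma II.2.** Consider an expander on $N$ nodes with any set of $t\le c\sqrt N$ roots. Let $x,y$ be independent uniform nodes. With probability at least $c$, they lie in one branch and the forest path between them has at least $ct$ nodes. In particular, some branch has $\Omega(N)$ nodes with probability $\Omega(1)$.

*Proof.* Let $\sigma_A$ be the hitting time of a nonempty set $A$ from a uniform start. The spectral gap gives $\lambda_{\min}(L_{-A})\ge\kappa\delta|A|/N$, so $\mathbb E\sigma_A\le N/(\kappa|A|)$. Stationarity gives $\Pr(\sigma_A\le j)\le(j+1)|A|/N$. Taking $j=N/\sqrt{|A||A'|}$ and using Markov's inequality for $\sigma_{A'}$, we get
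$$\Pr(\sigma_A\le\sigma_{A'})\le(3/\kappa)\sqrt{|A|/|A'|}.\tag{2}$$

Let $p=N^{-2}\,\mathbb E\sum_B|B|^2$ be the probability that $x,y$ share a branch. We claim that $p\ge\kappa^3/128$, and may assume $p<1/4$. At least $\kappa\delta|B|(1-|B|/N)$ edges leave a branch $B$. Lemma II.1 with $\psi=1$ therefore gives
$$\sum_e\mathbb E|\gamma_e|\ge\kappa\delta(N-t-pN)\ge\kappa\delta N/2.$$

Let $h(v)$ be the mean hitting time of $R$ from $v$. By the Markov property, the hitting time from $u$ has second moment at most $2\delta\sum_v\Gamma_{uv}h(v)$. Loop erasure only shortens a walk, so (1) gives
$$\sum_e\mathbb E|\gamma_e|^2\le2\delta\sum_vh(v)\le 2\delta N^2/(\kappa t).$$

There are at most $\delta t$ boundary edges, so paths shorter than $\ell=\kappa N/(4t)$ contribute at most $\kappa\delta N/4$ to the first sum. By Cauchy–Schwarz, $\sum_e\Pr(|\gamma_e|\ge\ell)\ge\kappa^3\delta t/32$. Hence some $e$ has $\Pr(|\gamma_e|\ge\ell)\ge\kappa^3/32$.

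Condition on such a path. Since $t/\ell\le4c^2/\kappa$, (2) shows that a walk from a uniform node hits $\gamma_e$ before $R$ with probability at least $1/2$. The branch containing $\gamma_e$ thus has conditional expected size at least $N/2$, which proves the claim.

Finally, suppose $x,y$ share a branch and their path has fewer than $ct$ nodes. Then in Wilson's algorithm started from $x$ and then $y$, the second walk hits the first $\lfloor ct\rfloor$ nodes of $\gamma_x$ before $R$. By (2), this has probability at most $3\sqrt c/\kappa$, which is below $p-c$ for small $c$. The last assertion follows from $\sum_B|B|^2\le N\max_B|B|$. ∎

### C. Concentration Inequalities

Let $\bar Z$ average $r$ independent copies of a Euclidean vector $Z$ with $\|Z\|\le b$ and $\mathbb E\|Z\|^2\le\sigma^2$. By [6], with probability at least $1-2\mathrm e^{-\Lambda}$,
$$\|\bar Z-\mathbb EZ\|\le\sigma\sqrt{2\Lambda/r}+2b\Lambda/r.\tag{3}$$

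Let $Y$ be a sum of independent positive semidefinite matrices of order at most $n$ and norm at most $b$. By [7],
$$\mathbb E\,\mathrm e^{\|Y\|/b}\le n\exp\big((\mathrm e-1)\|\mathbb EY\|/b\big).\tag{4}$$
The matrix Chernoff bound [7] states that, for $0<\theta<1$, the spectrum of $Y$ lies in $[(1-\theta)\lambda_{\min}(\mathbb EY),(1+\theta)\lambda_{\max}(\mathbb EY)]$ except with probability $2n\exp(-\theta^2\lambda_{\min}(\mathbb EY)/(3b))$.

### D. State-of-the-art Method

**Algorithm Design.** Fix a breadth-first search forest from $S$, and let $P_u$ be its path from $u$ to $S$. For a random forest rooted at $S$, let $X_u(v)$ count the edges shared by $P_u$ and $\gamma_v$, with sign $+1$ for equal directions and $-1$ for opposite directions. Then $\mathbb EX_u=g_u$ [1, Lemma III.3]. With a bar denoting the average over $r$ independent forests, the estimator of [1] is
$$\tilde\Delta(u,S)=\|\bar X_u\|^2/\bar X_u(u).$$

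ForestCFCM first samples forests rooted at a node $s$ of maximum degree. It selects a node minimizing
$$x_u=\bar X_u(u)-\frac2{|V|}\sum_v\bar X_u(v),\qquad x_s=0.$$
Here $\mathbb Ex_u=(f(\{u\})-f(\{s\}))/|V|$. It then adds a maximizer of $\tilde\Delta$ in each of $k-1$ iterations, using fresh forests each time.

The numerators are evaluated by a random projection of dimension $O(\epsilon^{-2}\log n)$. In upper bounds we choose its constant so that the distortion is $1\pm c\epsilon$ except with probability $n^{-3}$. In lower bounds we grant that the projection succeeds, allowing any distortion in $[6/7,8/7]$. An estimate with zero denominator is undefined, and the greedy step may treat it arbitrarily.

**Performance Discussion.** Let $k\ge2$, $q=\frac{k}{k-1}\frac1{\mathrm e}$ and $f_1=\min_uf(\{u\})$. Let $S^*$ be an optimal group and $S_k$ the output. The guarantee of [1, Theorem III.11] is
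$$(1+\epsilon)f_1-f(S_k)\ge(1-q-\epsilon)\big((1+\epsilon)f_1-f(S^*)\big).\tag{5}$$
It is derived there by estimating every gain to relative error $\epsilon$.

## III. Limits of Forest Sampling

We first bound the error of $\bar X_u$ (Lemma III.1). We then show that relative accuracy for all gains is expensive (Theorem III.2). Guarantee (5) needs much less, and Theorems III.3 and III.4 determine its dependence on $k$.

### A. Error of the Estimator

**Lemma III.1.** Let $r\ge\log n$ and $\Delta^*=\max_u\Delta(u,S)$. With probability at least $1-n^{-3}$, every $u\notin S$ satisfies
$$|\bar X_u(u)-\Gamma_{uu}|\le C\tau\sqrt{\frac{\log n}r},\qquad\|\bar X_u-g_u\|\le C\tau\sqrt{\frac{n\log n}r},\tag{6}$$
$$\|\bar X_u-g_u\|^2\le C\left(\frac{\tau^{5/2}\sqrt{n\Delta^*}\log n}{r}+\frac{\tau^2n\log^2n}{r^2}\right).\tag{7}$$

*Proof.* We have $|X_u(v)|\le\tau$, so (3) and a union bound give (6).

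Next, $X_u(v)^2$ is at most $\tau$ times the number of edges shared by $P_u$ and $\gamma_v$. An edge $ab$ lies on $\gamma_v$ only if the walk generating $\gamma_v$ crosses it, which has probability at most $\Gamma_{va}+\Gamma_{vb}$. Also $\|g_a\|^2=\Gamma_{aa}\Delta(a,S)\le\tau\Delta^*$. Therefore
$$\mathbb E\|X_u\|^2\le2\tau^2\max_a\|g_a\|_1\le2\tau^2\sqrt{n\tau\Delta^*},$$
and (3) gives (7). ∎

### B. Estimation of All Marginal Gains

**Theorem III.2.**

(a) On every graph, $r\ge C\epsilon^{-2}nd^2\tau^2\log n$ forests estimate all gains within a factor $1\pm\epsilon$, with probability at least $1-1/n$.

(b) Let $w\ge2$ and $\ell\ge\log_2n$ be integers with $w^3\ell^5\le cn$. There is an $n$-node tree with $d=w+2$ and $\tau=\Theta(\ell)$, a set $S$ of $O(w^3\ell^4)$ nodes, and a node $u$ with the following property. For every $r$, with probability at least $c$, either $\tilde\Delta(u,S)$ is undefined or
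$$\tilde\Delta(u,S)\ge c\,\frac{nd^2\tau^2}{r}\,\Delta(u,S).$$

*Proof.* Part (a) follows from (6) and $\|g_u\|\ge\Gamma_{uu}\ge1/d$. We prove (b).

*Step 1: Construction.* Let $M$ be the least power of $w$ with $M\ge w^2\ell^3$. A *sink* is a complete $w$-ary tree with $M$ leaves, each extended by a path of $3\ell$ edges ending in a root.

When a unit current enters the top of a sink, the potential at level $i$ is at most $2w^{-i-1}+3\ell/M$. On the paths it is at most $3\ell/M$. The resistance of the sink is therefore in $[1/w,3/w]$, and the squared potentials sum to $O(w^{-2}+\ell^3/M)=O(w^{-2})$. This is $O(1)$ times the squared potential of the top.

Take a path $u=v_0,v_1,\dots,v_{3\ell}$ whose last node is a root. Make each of $v_0,\dots,v_\ell$ the top of its own sink, and let $S$ be the set of all roots. This uses $O(w^3\ell^5)\le n/2$ nodes. Hang a balanced binary tree on the remaining nodes from $v_{2\ell}$. The path $P_u$ is $v_0,\dots,v_{3\ell}$.

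*Step 2: The true gain.* We have $\Gamma_{uu}\le3/w$. Each sink has conductance at least $2/3$, so $g_u(v_{i+1})\le\frac35g_u(v_i)$ for $i<\ell$. On the rest of the path and on the binary tree, $g_u\le(3/5)^\ell\Gamma_{uu}\le\Gamma_{uu}/\sqrt n$. Summing gives $\|g_u\|^2=O(\Gamma_{uu}^2)$, so $\Delta(u,S)=O(1/w)$.

*Step 3: The estimate.* On the binary tree, $X_u$ takes the common value $\xi=X_u(v_{2\ell})$. The forest path from $v_{2\ell}$ either follows $P_u$ for $\ell$ edges or runs against it for between $\ell$ and $2\ell$ edges. Hence $\ell\le|\xi|\le2\ell$, and
$$\mathbb E\bar\xi^2\ge\ell^2/r,\qquad \mathbb E\bar\xi^4\le8(\mathbb E\xi)^4+C\ell^4/r^2\le C(\mathbb E\bar\xi^2)^2.$$
By the Paley–Zygmund inequality, $\bar\xi^2\ge\ell^2/(2r)$ with probability at least an absolute constant $c_1$.

In a tree $X_u(u)\ge0$, so Markov's inequality gives $\bar X_u(u)\le6/(c_1w)$ with probability at least $1-c_1/2$. When both events hold, the estimate is undefined or is $\Omega(n\ell^2w/r)$. Comparing with Step 2 proves (b). ∎

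For $w=2$ and $\ell=\lceil\log_2n\rceil$, the estimator needs $\Omega(n)=2^{\Omega(\tau)}$ forests with only $O(\log^4n)$ roots. Thus any version of [1, Lemma III.9] whose sample size depends on $n$ only polylogarithmically must remain exponential in $\tau$.

### C. Sample Size for the Greedy Guarantee

**Theorem III.3.** On every graph, ForestCFCM with
$$r\ge C\epsilon^{-2}d^2\tau^{5/2}\sqrt k\log n$$
forests per iteration satisfies (5) with probability at least $1-1/n$.

*Proof.* Put $\beta=\epsilon/12$, and note that $f_1\ge n/(2d)$. Each $x_u$ averages variables bounded by $3\tau$. By (3), all $x_u$ are within $\beta/(4d)$ of their means, except with probability $n^{-3}$. Then $f(S_1)\le(1+\beta)f_1$.

In a later iteration put $Q=\max\{\Delta^*,f_1/k\}$, so that $n\le2dkQ$. Let $\alpha$ be a small constant multiple of $\beta$. By (6), (7) and $\Gamma_{uu}\ge1/d$,
$$|\bar X_u(u)-\Gamma_{uu}|\le\alpha\Gamma_{uu},\qquad\|\bar X_u-g_u\|^2\le\alpha^2Q\,\Gamma_{uu}.$$
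Since $\|g_u\|^2\le Q\,\Gamma_{uu}$, every estimate has additive error at most $\beta Q/2$, including the projection error. The selected node therefore has gain at least $(1-\beta)\Delta^*-\beta f_1/k$.

Let $\Phi_i=f(S_i)-f(S^*)$, so that $0\le\Phi_i\le2f_1$. Supermodularity gives $\Delta^*\ge\Phi_i/k$, and hence $\Phi_{i+1}\le(1-1/k)\Phi_i+3\beta f_1/k$. As $(1-1/k)^{k-1}\le q$ and $1/3<q<1$,
$$\Phi_k\le q\big(f_1-f(S^*)\big)+4\beta f_1\le q\big((1+\epsilon)f_1-f(S^*)\big).$$
This implies (5). A union bound over the iterations finishes the proof. ∎

A forest costs $\sum_ud_u\Gamma_{uu}\le nd\tau$ expected walk steps [4]. For fixed $\epsilon$ and polylogarithmic $d,\tau$, the total time is therefore $\tilde O(k^{3/2}n)$. The next theorem shows that the extra factor $\sqrt k$ is needed.

**Theorem III.4.** Let $n$ be large and $\log^3n\le k\le\sqrt n/\log n$. There is a graph with $\Theta(n)$ nodes, maximum degree $O(\log n)$ and diameter $O(\log^2n)$ with the following property. If ForestCFCM uses between $1$ and $c\sqrt{k/\log^3n}$ forests in each iteration, under any stopping rule, then with probability at least $1-1/n$,
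$$f_1-f(S_k)=O(1/\log n)\cdot\big(f_1-f(S^*)\big),$$
and (5) fails for every $\epsilon\le1/3$.

*Proof.* Take $J=\lceil C\log n\rceil$ copies of a cubic expander on $N=\Theta(n/\log n)$ nodes, called *cores*. Let $h=O(\log n)$ be their diameter. Join a new node $s$ to each core by a path of $4h$ edges.

An *arm* is a path of $\ell=\lceil\log^2n\rceil$ edges ending at the top of a balanced binary tree with $M=\lceil n/k\rceil$ nodes. Attach $k-1$ arms at distinct core nodes, spread evenly over the cores. The *depth* of an arm node is its distance from the attachment node. A node is *deep* if its depth is at least $50h$.

Each component of $G-s$ has at most a quarter of all nodes. All nodes except $s$ have degree at most five.

*Step 1: The first choice is $s$.* Write $x_u$ as a sum over the edges of $P_u$. A bridge is used by exactly the forest paths starting behind it, so it contributes at least $1-2/4=1/2$. A core edge contributes at least $-3/2$. If $P_u$ has any core edges, it has at most $h$ of them and at least $4h$ bridges. Thus $x_u>0$ for all $u\ne s$, whatever forests are drawn. Taking expectations also gives $f_1=f(\{s\})$.

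*Step 2: Some estimate is large.* Fix $S\ni s$ with $|S|<k$, and consider only the first sampled forest. Its restrictions to the $J$ components of $G-s$ are independent.

Fix a core, and condition on all oriented forest edges that are not edges of this core. Every edge leaving the core is a bridge. The forest inside the core is therefore uniform, rooted at the core nodes that lie in $S$ or have a parent outside the core. Such a parent lies on the path to $s$ or in an arm meeting $S$, so there are at most $k\le c\sqrt N$ roots.

By Lemma II.2, with probability $\Omega(1)$ this component contains a branch $B$ of the whole forest with $|B|\ge cN$. Let $a\in B$ be the node whose parent is in $S$. By symmetry, this parent is uniform among the at most five neighbors of $a$ in $S$. So with conditional probability at least $1/5$, the edge to it is the one-edge path $P_a$.

In that case $0\le X_a\le1$ in every forest, and $X_a=1$ on $B$ in the first forest. Hence
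$$\tilde\Delta(a,S)\ge cN/r^2.\tag{8}$$
By independence and the choice of $J$, such a node exists with probability at least $1-n^{-2}$.

*Step 3: No deep node is chosen.* Suppose that $S$ has no deep node and that (8) holds. Let $u$ be a deep node of depth $j=O(\ell)$, in an arm attached at $p$. If this arm or $p$ meets $S$, the estimate for $u$ is exact and is $O(M\ell)$.

Otherwise, let $v$ be the node of depth $6h$ in the same arm. Both $P_u$ and $P_v$ run up the arm and continue along $P_p$, which has at most $5h$ edges. Consequently:

- $\bar X_u=\bar X_v$ outside the arm;
- $|\bar X_u|\le j+5h$ inside the arm;
- $\bar X_u(u)\ge j-5h\ge45h$, and $h\le\bar X_v(v)\le11h$.

These bounds give $\tilde\Delta(u,S)\le\frac14\tilde\Delta(v,S)+O(M\ell)$. By the assumption on $r$, the term $O(M\ell)$ in either case is at most a quarter of the right side of (8). So the estimate for $u$ is at most half of another node's positive estimate, and $u$ is not selected even after projection. By induction, with probability at least $1-1/n$ the output has no deep node.

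*Step 4: Comparison with the optimum.* Put $W=(k-1)M\ell=\Theta(n\log^2n)$. Every node of an arm's binary tree has resistance at least $\ell-50h$ to $S_k$. Bounding resistances to $s$ by distances, we obtain
$$W-O(n\log n)\le f(S_k)\le f_1\le W+O(n\log n).$$
Choosing $s$ and the tops of the $k-1$ binary trees shows that $f(S^*)=O(n\log n)$. This proves the stated ratio. For $\epsilon\le1/3$, the left side of (5) is at most $(1/3+o(1))W$, while its right side is at least $(0.39-o(1))W$. ∎

## IV. Limits of Schur Complement Estimation

SchurCFCM samples forests rooted at $R=S\cup T$, where $T$ is an auxiliary set. Let $\mathcal S$ be the Schur complement of $L$ onto $R$. It is a weighted Laplacian that preserves effective resistances between roots. By [1, Section IV-A], for $i\ne j$,
$$\mathcal S_{ij}=-\sum_{u\sim i}\Pr(\rho_u=j).$$
SchurCFCM substitutes empirical frequencies, sets the row sums to zero, and inverts the $T\times T$ block. The only data used to build this matrix are the *boundary labels*, the roots $\rho_u$ of the neighbors $u$ of $R$.

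Averaging the estimates of entries $(i,j)$ and $(j,i)$ gives, for one forest, the Laplacian
$$\tilde{\mathcal S}=\frac12\sum_{i\in R}\sum_{u\sim i}(\mathbf e_i-\mathbf e_{\rho_u})(\mathbf e_i-\mathbf e_{\rho_u})^\top,\qquad\mathbb E\tilde{\mathcal S}=\mathcal S.$$
An *$\epsilon$-approximation* of $\mathcal S$ is a matrix between $(1-\epsilon)\mathcal S$ and $(1+\epsilon)\mathcal S$ in the semidefinite order.

All boundary edges that meet one branch receive the same label. We bound the number of such edges (Lemma IV.1), compare a forest with independent walks (Lemma IV.2), and deduce the upper bound. We then build graphs on which the labels rarely reveal a connection between two groups of roots (Lemma IV.4).

### A. The Load of a Branch

The *load* $K(B)$ of a branch is the number of boundary edges of $G$ with an endpoint in $B$. Let $K_{\max}$ be the largest load, and put
$$D=\Big(\sum_{v\notin R}d_v^2\Big)^{1/2}\le d\sqrt n.$$

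**Lemma IV.1.** On every graph, $\mathbb EK_{\max}^j\le j!\,D^j$ for all integers $j\ge0$. Consequently $\mathbb E\,\mathrm e^{K_{\max}/(2D)}\le2$.

*Proof.* We use induction on the exponent, simultaneously for all graphs with a root in each component. Wilson's algorithm, (1) and Lemma II.1 remain valid for these graphs. Exponent zero is trivial.

Let $j\ge1$. The sum $\sum_BK(B)^{j+1}$ counts tuples of boundary edges $e_1,\dots,e_{j+1}$ meeting a common branch. Generate $\gamma_{e_1},\dots,\gamma_{e_j}$ first. These paths determine whether the first $j$ edges meet a common branch. If they do, $e_{j+1}$ meets it exactly when its walk hits $A=\bigcup_{i\le j}\gamma_{e_i}$ before $R$.

Bound this probability by the expected number of visits to $A$, and sum over $e_{j+1}$. By (1), the result is at most $\mathrm{vol}(A)\le\sum_i\mathrm{vol}(\gamma_{e_i})$. Symmetry and Lemma II.1 now give
$$\begin{aligned}\mathbb EK_{\max}^{j+1}&\le j\,\mathbb E\sum_e\sum_{v\in\gamma_e}d_vK(B_v)^{j-1}\\&=j\sum_{v\notin R}\sum_{p\sim v}d_v\,\mathbb E\Big[\mathbf 1_{p\notin B_v}\big(K(B_v)+K(B_p)\big)^{j-1}\Big].\end{aligned}\tag{9}$$
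For $j=1$ this yields $\mathbb EK_{\max}^2\le D^2$, which settles exponents one and two.

For larger $j$, condition on the node set $B_v$. The rest of the forest is a uniform forest of $G-B_v$ rooted at $R$. In that graph the parameter $D$ is no larger, and the loads of the remaining branches are unchanged. Apply the induction hypothesis first in $G-B_v$ and then in $G$. The last expectation in (9) is at most
$$\sum_{i=0}^{j-1}\binom{j-1}{i}\,i!\,(j-1-i)!\,D^{j-1}=j!\,D^{j-1}.$$
Thus $\mathbb EK_{\max}^{j+1}\le j\cdot j!\,D^{j+1}\le(j+1)!\,D^{j+1}$. Summing the exponential series gives the last claim. ∎

### B. Upper Bound

Let $\mathcal S^{\dagger/2}$ be the square root of the pseudoinverse of $\mathcal S$, and put $M=\mathcal S^{\dagger/2}\tilde{\mathcal S}\mathcal S^{\dagger/2}$. Then $\mathbb EM$ is the projection onto $\mathbf 1^\perp$.

**Lemma IV.2.** There is a function $Z\ge0$ of the forest such that $\|M\|\le1+K_{\max}Z$ and $\mathbb E\,\mathrm e^{Z/\tau}\le6n$.

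*Proof.* For a boundary edge $e$ with root endpoint $i$, and for $z\in R$, define
$$N_{e,z}=\tfrac12\mathcal S^{\dagger/2}(\mathbf e_i-\mathbf e_z)(\mathbf e_i-\mathbf e_z)^\top\mathcal S^{\dagger/2}.$$
Its norm is half an effective resistance, so it is at most $\tau$. Write $\rho(e)=\rho_{u_e}$. Then $M=M_0+\sum_eN_{e,\rho(e)}$, where the deterministic matrix $M_0\preceq I$ comes from edges inside $R$.

From each $u_e$, run an independent walk until it reaches a root $z_e$. Put $Y=\sum_eN_{e,z_e}$. Since $z_e$ has the law of $\rho(e)$, we have $\mathbb EY\preceq I$. By (4), $\mathbb E\,\mathrm e^{\|Y\|/\tau}\le6n$.

Order the boundary edges uniformly at random. Run Wilson's algorithm in this order using initial segments of these walks, and complete the forest $F$ with fresh walks. The forest is uniform for every order, so it is independent of the order.

Call $e$ a *leader* if it comes first among the boundary edges meeting its branch. A leader's walk cannot stop on an earlier path at a non-root, so $\rho(e)=z_e$. Hence $\sum_{e\text{ leader}}N_{e,\rho(e)}\preceq Y$. Given $F$, the edge $e$ is a leader with probability $1/K(B_{u_e})$. Taking conditional expectations,
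$$\sum_e\frac{N_{e,\rho(e)}}{K(B_{u_e})}\preceq\mathbb E[Y\mid F].$$
Set $Z=\mathbb E[\|Y\|\mid F]$ and apply Jensen's inequality. ∎

**Theorem IV.3.** On every graph, the average of $\tilde{\mathcal S}$ over
$$r\ge C\epsilon^{-2}\tau\min\{\mathrm{vol}(R),D\}\log^3(n/\epsilon)$$
forests is an $\epsilon$-approximation of $\mathcal S$ with probability at least $1-1/n$. The minimum is at most $d\min\{|R|,\sqrt n\}$.

*Proof.* We always have $\|M\|\le\tau\,\mathrm{vol}(R)\le n^3$. Together with Lemmas IV.1 and IV.2, this gives a threshold
$$b=O\big(\tau\min\{\mathrm{vol}(R),D\}\log^2(n/\epsilon)\big)$$
such that $\Pr(\|M\|>b)\le\epsilon/(8n^4)$.

The matrix $M\mathbf 1_{\|M\|>b}$ has expected norm at most $\epsilon/(8n)$. By Markov's inequality, its sample average has norm at most $\epsilon/4$, except with probability $1/(2n)$.

On $\mathbf 1^\perp$, the mean of $M\mathbf 1_{\|M\|\le b}$ has spectrum in $[1-\epsilon/8,1]$. Since $r\ge Cb\epsilon^{-2}\log n$, the matrix Chernoff bound puts the spectrum of its sample average in $[1-\epsilon/2,1+\epsilon/2]$, except with probability $1/(2n)$. Adding the two averages proves the theorem. ∎

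### C. Lower Bound for Estimators Based on Boundary Labels

Let $n$ be large, let $\delta\le cn/\log n$ be a positive multiple of three, and let $1\le t\le c\sqrt{n/\log n}$. Put $J=\lceil C\log n\rceil$. Take a $\delta$-regular expander $H$, built as in Section II-B, on $N=\Theta(n/J)$ nodes with $JN\le n/4$. It has an independent set of size $N/4$.

Choose disjoint $t$-sets $A,A'$ in $H$ such that $A$ is independent and some edge joins $A$ to $A'$. The *chain* consists of copies $H_1,\dots,H_J$ of $H$, called layers, with $A'_i$ identified with $A_{i+1}$. Make these identifications so that the copies of the chosen edge form a path. The chain is simple, has maximum degree $2\delta$, and has diameter $O(\log n)$. Its root set is $A_1$.

**Lemma IV.4.** There is a node $a\in H_J$ with the following property, where $g=\Gamma_{aa}$. The forests of the chain rooted at $A_1$ and at $A_1\cup\{a\}$ can be coupled so that every neighbor of $A_1$ has the same root in both, except with probability
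$$p=O\!\left(\frac{\log^2n}{g\,\delta t}\right).$$

*Proof.* We run Wilson's algorithm with roots $A_1$ until all neighbors of $A_1$ are in the forest. If no walk visits $a$, the same walks also begin a valid run with roots $A_1\cup\{a\}$. It therefore suffices to bound the probability of visiting $a$.

For a function $\phi$ on the chain, let $m_i$ be its mean on $H_i$. Let $\mathcal E_i=\sum_{uv\in E(H_i)}(\phi_u-\phi_v)^2$ be its energy there. The spectral gap gives
$$\sum_{v\in H_i}(\phi_v-m_i)^2\le\mathcal E_i/(\kappa\delta).\tag{10}$$

*Step 1: Choice of $a$.* By (10), the means of $\phi$ on $A_i$ and $A'_i$ are within $\sqrt{\mathcal E_i/(\kappa\delta t)}$ of $m_i$. If $\phi$ vanishes on $A_1$, summing along the chain and applying Cauchy–Schwarz gives
$$m_i^2\le\frac{4J}{\kappa\delta t}\sum_j\mathcal E_j.$$

Let $\nu_i$ be the uniform distribution on $H_i$. For $\phi=\Gamma\nu_i$, both $m_i$ and the total energy equal $\nu_i^\top\Gamma\nu_i$. So this quantity is at most $4J/(\kappa\delta t)$. Since $\Gamma$ is positive semidefinite, the same bound holds for $\nu_i^\top\Gamma\nu_J$. By averaging, some $a\in H_J$ satisfies
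$$\sum_i\nu_i^\top\Gamma\mathbf e_a\le4J^2/(\kappa\delta t).$$

*Step 2: Obstacles in the layers.* For $1<i<J$, choose independent uniform nodes $x_i,y_i\in H_i$, and start Wilson's algorithm from these nodes. A walk from $x$ visits $a$ with probability at most $\Gamma_{xa}/g$. Hence these walks all avoid $a$, except with probability $8J^2/(\kappa g\delta t)$.

Let $W\supseteq A_1$ be the node set of the partial forest. Call layer $i$, where $1<i<J$, *good* if it contains at least $ct$ nodes of $W$. This holds whenever $x_i$ and $y_i$ are joined inside $H_i$ by a path of the completed forest with at least $ct$ nodes, because that path lies in $\gamma_{x_i}\cup\gamma_{y_i}$.

For fixed starting nodes, the number of layers containing such a path is an increasing function of the edge set. By stochastic domination, we may bound it from below after making every $A_i$ and $A_i'$ part of the root set. The layers are then independent, and Lemma II.2 gives each a constant probability of success. Thus $\Omega(J)$ layers are good, except with probability $\mathrm e^{-\Omega(J)}$.

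*Step 3: Decay across good layers.* Suppose $a\notin W$, and let $\phi_v$ be the probability that a walk from $v$ hits $a$ before $W$. This function minimizes the energy subject to $\phi_a=1$ and $\phi|_W=0$. In particular, its total energy is at most $2\delta$.

In a good layer, $\phi$ has at least $ct$ zeros. So (10) gives $\delta tm_i^2=O(\mathcal E_i)$, and then $\delta\sum_{v\in A_i}\phi_v^2=O(\mathcal E_i)$.

Replace $\phi$ by zero on $H_1,\dots,H_{i-1}$, which includes $A_i$. This respects the constraints and leaves the later layers unchanged. The energy in $H_i$ becomes at most $2\mathcal E_i+4\delta\sum_{v\in A_i}\phi_v^2\le C_1\mathcal E_i$, for an absolute constant $C_1>1$. Minimality gives $\sum_{j\le i}\mathcal E_j\le C_1\mathcal E_i$, or equivalently
$$\sum_{j<i}\mathcal E_j\le(1-1/C_1)\sum_{j\le i}\mathcal E_j.$$
With $\Omega(J)$ good layers, it follows that $\mathcal E_1\le2\delta\,\mathrm e^{-\Omega(J)}$.

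Every neighbor $u$ of $A_1$ has $\phi_u^2\le\mathcal E_1$. Continue Wilson's algorithm from these neighbors. Each walk stops no later than its first visit to $W$, so the probability that any of them visits $a$ is at most $n\sqrt{\mathcal E_1}$. For a large enough constant in $J$, both exponentially small errors are at most $n^{-4}$. Since $g\delta t\le n^3$, the lemma follows. ∎

**Theorem IV.5.** Let $n,\delta,t$ be as above, let $C\log n\le\ell\le cn$ be an integer, and let $1/\ell\le\epsilon<1/2$. There are two $n$-node graphs with maximum degree $\Theta(\delta)$, diameter $\Theta(\ell)$, the same set $R$ of $2t$ roots, and the same edges at $R$, with the following property.

Suppose an estimator receives the edges at $R$ and the boundary labels of $r$ independent forests. If on each graph it returns an $\epsilon$-approximation of $\mathcal S$ with probability at least $2/3$, then
$$r=\Omega\!\left(\frac{\ell\,\delta\,t}{\epsilon^2\log^2n}\right).$$

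*Proof.* Let $G_\ell$ consist of a left and a right copy of the chain, with the two copies of $a$ joined by a path of $\ell$ edges. Let $R$ be the union of the two copies of $A_1$. The second graph is $G_{\ell'}$, where $\ell'=\ell+\lceil8\epsilon\ell\rceil$. Pad both to $n$ nodes by hanging a balanced binary tree from one copy of $a$. This changes neither the labels nor $\mathcal S$. Since $g=O(\log n)$, we have $\ell\ge2g$.

Let $x$ be the indicator vector of the left roots. In $G_\ell$, the series law gives $x^\top\mathcal Sx=1/(\ell+2g)$. The values for the two graphs differ by a factor of at least $1+4\epsilon>(1+\epsilon)/(1-\epsilon)$. A successful estimator therefore distinguishes the graphs.

Let $z$ be the number of forests of the chain rooted at $A_1$. By Cramer's rule, $gz$ forests are rooted at $A_1\cup\{a\}$. A forest of $G_\ell$ omits at most one edge of the joining path, so there are two cases.

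- Exactly $\ell z^2$ forests omit one edge. They restrict to independent forests of the two chains. Let $Q_0$ be the law of their boundary labels.
- Exactly $2gz^2$ forests contain the whole path. On one side, chosen uniformly, $a$ then acts as an extra root. Let $Q_1$ be the law of their boundary labels.

Neither law depends on $\ell$. By Lemma IV.4, their total variation distance is at most $p$. The labels in $G_\ell$ have law
$$P_\lambda=(1-\lambda)Q_0+\lambda Q_1,\qquad\lambda=\frac{2g}{\ell+2g}\le\frac12.$$
The corresponding weight $\lambda'$ for $G_{\ell'}$ satisfies $|\lambda-\lambda'|\le9\epsilon\lambda$. Since $P_\lambda\ge\lambda|Q_1-Q_0|$ pointwise,
$$\mathrm{KL}(P_{\lambda'}\|P_\lambda)\le\sum\frac{(\lambda-\lambda')^2(Q_1-Q_0)^2}{P_\lambda}\le162\,\epsilon^2\lambda p=O\!\left(\frac{\epsilon^2\log^2n}{\ell\delta t}\right).$$
Distinguishing the graphs with probability $2/3$ requires total variation distance at least $1/3$ between the $r$-sample laws. Pinsker's inequality then gives $r\cdot\mathrm{KL}(P_{\lambda'}\|P_\lambda)\ge2/9$. ∎

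The lower bound persists for larger root sets, up to size $n/4$: use part of the padding for a binary tree of extra roots hanging from one root. So Theorem IV.3 is nearly tight on both sides of the minimum $\min\{|R|,\sqrt n\}$. Taking $\delta,t,\ell$ as large as allowed, the worst case over all $n$-node graphs is $\tilde\Theta(n^{5/2})$ forests for fixed $\epsilon<1/2$.

### D. Consequences for SchurCFCM

Take $\delta=3$, $\ell=\Theta(\log n)$ and $t=\Theta(\sqrt{n/\log n})$. Add six pendant leaves at each root, so that the roots are exactly the nodes of highest degree. Let $S$ be one right root and let $T=R\setminus S$.

In one forest, some boundary label crosses between the two sides with probability at most $\lambda p$. If $r=o(\sqrt n/\log^{3/2}n)$, then with probability $1-o(1)$ no label crosses in any sample. The matrix that SchurCFCM must invert for this $S$ and $T$ then annihilates the indicator of the left roots, so it is singular.

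The sparsification step in the proof of [1, Lemma IV.5] uses only that $r$ is at least of order $\epsilon^{-2}d\tau\log n$. This example shows that so few forests do not suffice, because the edges produced by one forest are dependent. Theorem IV.3 supplies a valid spectral bound for the symmetrized estimator.

Independent walks avoid this loss. Applying the matrix Chernoff bound to the matrix $Y$ of Lemma IV.2, together with the edges inside $R$, shows that $O(\epsilon^{-2}\tau\log n)$ walks per boundary edge suffice. By (1), one walk from every boundary edge costs only $\mathrm{vol}(V\setminus R)$ expected steps in total.

## V. Related Work

**Forest estimators.** The estimators studied here and their unbiasedness are due to [1]. The objective, its supermodularity and the greedy recursion used in Theorem III.3 come from [2]. Variance reduction for forest sampling has been studied for the diagonal of $(I+L)^{-1}$ [8], where the roots are random.

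**Sampling of Schur complements.** Random walks are an established tool for sparsifying Schur complements [9], and Schur complements onto landmark sets are used to index effective resistances [10]. Kyng and Song [11] showed that $O(\epsilon^{-2}\log^2n)$ reweighted random spanning trees sparsify the graph itself. Their proof uses negative dependence among tree edges. Root labels behave differently, since a whole branch shares one label.

**Geometry of random spanning trees.** The scale $\sqrt N$ for loop-erased walks on expanders is well known [12], [13]. Lemma II.2 is an elementary version that allows arbitrary root sets. Lemma IV.1 needs no expansion or regularity. Blocking arguments related to Step 2 of Lemma IV.4 appear in the study of planar spanning trees [14].

## VI. Conclusion

For fixed $\epsilon\le1/3$ and polylogarithmic degree and diameter, the three tasks in [1] have different worst-case sample sizes:

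- Estimating all gains with its estimator takes $\tilde\Theta(n)$ forests.
- Keeping the guarantee of ForestCFCM takes $\tilde\Theta(\sqrt k)$ forests per iteration, for $k\le\sqrt n/\log n$.
- Approximating the Schur complement from boundary labels takes $\tilde\Theta(\min\{|R|,\sqrt n\})$ forests, for $|R|\le n/4$.

We have not determined the best powers of $d$ and $\tau$ in Theorem III.3, or the greedy sample size for larger $k$. For SchurCFCM, our lower bound concerns the Schur complement step and does not bound the quality of the final group.
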